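# Can Agents with Causal Misperceptions Mistake a Stable Economy for an Explosive One?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent forecasts a stationary economy with a subjective causal model. The model is a recursive system of linear equations in finitely many current and lagged variables, and each equation is fitted by least squares to long-run data. I characterize the models whose long-horizon forecasts converge to the true means for every stationary process with non-singular covariances. They are the models whose graph has no *bypass*: whenever a dated variable has a causal path into a doubly infinite causal chain, one of its direct causes lies on that chain. Every other model becomes explosive when fitted to some stable Gaussian vector autoregression. The condition is strictly weaker than perfection of the graph. It identifies exactly which exclusion restrictions preserve the classical stability of Yule-Walker autoregressions.

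## 1 Introduction

Long-term wage contracts, investment plans and asset prices depend on where people think the economy is heading. Even when a central bank keeps inflation stable, much depends on whether the public expects it to remain so. Under rational expectations this is not an issue. But is an agent who fits a wrong causal model to unlimited data assured of recognizing that the economy is stable?

Spiegler (2016b) studied a static version of this problem. His agent fits a directed acyclic graph (DAG) to objective data, without parametric restrictions. The agent's forecasts are unbiased on average for every full-support distribution exactly when the DAG is *perfect*, that is, when any two direct causes of a variable are linked. In linear-normal environments, even imperfect DAGs give unbiased forecasts, subject to a condition on the agent's signal. Spiegler proposed extending the framework to lagged variables, but did not analyze the extension.

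In a dynamic linear model, average errors turn out to be a weak test. At any fixed horizon they are zero, whatever the agent's DAG. Yet the forecasts themselves may diverge as the horizon grows.

*Example 1.1: Neglecting a policy rule*

Inflation $\pi$ and the policy rate $a$ obey

$$\pi_t=1.5\,\pi_{t-1}-a_t+\varepsilon_t,\qquad a_t=\pi_{t-1}+\eta_t,$$

with independent Gaussian shocks. Inflation is therefore a stable autoregression with coefficient $0.5$. The private sector regresses $\pi_t$ on $\pi_{t-1}$ and $a_t$, and regards the policy rate as exogenous noise. It estimates the inflation equation correctly. Nevertheless, its forecast of $\pi_{t+h}$ is $1.5^h\pi_t$.

*Example 1.2: Skipping lags*

An agent predicts a quarterly series from its values one quarter ago and one year ago. Suppose the series is a sinusoid with frequency $\omega$ and random phase, plus a little white noise. As the noise vanishes, the coefficient on the fourth lag tends to $-\sin\omega/\sin 3\omega$. At $\omega=2\pi/7$ this is about $-1.8$. Its absolute value is the product of the moduli of the fitted roots, so the fitted model is explosive. This time no variable has been treated as exogenous.

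By contrast, an *unrestricted* vector autoregression (VAR) is stable whenever it is fitted to stationary data with non-singular covariances, however misspecified its lag length (Whittle (1963)). This paper finds the exact boundary between the two kinds of model.

Draw the agent's DAG with one node for each variable at each date. A *bypass* around a node $w$ is a causal chain, running from the infinite past to the infinite future, that $w$ eventually affects but that contains none of $w$'s direct causes. In Example 1.1, the chain of inflation rates bypasses the policy rate. In Example 1.2, the chain $\cdots\to x_{-6}\to x_{-2}\to x_2\to\cdots$ bypasses $x_0$.

The main result concerns recursive linear models with finitely many lags, fitted equation by equation by population least squares. *If the DAG has no bypass, the fitted model is stable for every stationary process with non-singular covariances. If it has a bypass, the fitted model is explosive for some stable Gaussian VAR in the same scalar variables.*

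*Plan of the paper*

Section 2 presents the model, and Section 3 treats a single variable. Section 4 proves the main result. The difficult direction is to turn an arbitrary bypass into an explosion. A static counterexample cannot simply be placed at the offending node, because stationarity repeats it at every date and the copies interact. Section 5 derives implications for common VAR specifications. Section 6 discusses non-parametric models, the scope of the result and related work.

## 2 The Model

There are $n$ real-valued variables. A *node* $u=(i,t)$ represents variable $i$ at date $t(u)=t\in\mathbb Z$. Write $u+s=(i,t+s)$. The objective process $(x_u)$ is *regular* if it is covariance-stationary and every finite set of nodes has a non-singular covariance matrix.

The agent's model is a DAG $R$ over the nodes, and $R(w)$ denotes the set of parents of $w$. The DAG is time-invariant: $R(w+s)=R(w)+s$. Every link has a lag in $\{0,\dots,K\}$, where $K\ge1$. Contemporaneous links are thus allowed. Paths are always directed and may have length zero.

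The agent regresses each $x_w$ on a constant and on its parents. Subtracting the true means removes the constants, so I assume that all means are zero. I regard random variables as vectors, with covariance as the inner product. Let $V_w$ be the span of $\{x_a:a\in R(w)\}$, and let $\Pi_w$ be the orthogonal projection onto it. The fitted coefficients are defined by

$$\Pi_wx_w=\sum_{a\in R(w)}\theta_{wa}x_a .$$

After observing the history up to some date, the agent forecasts later nodes by iterating

$$f(w)=\sum_{a\in R(w)}\theta_{wa}f(a).\tag{1}$$

A complex number $\mu\neq0$ is a *root* of the fitted model if (1), imposed at all nodes, has a non-zero solution of the form $f(i,t)=v_i\mu^t$.

**Definition 1** *The fitted model is **stable** if every root satisfies $|\mu|<1$. It is **explosive** if some root satisfies $|\mu|>1$.*

To interpret the definition, stack the last $K$ observations in a vector $s_t$. The forecast of $s_{t+h}$ is $\Gamma^hs_t$, where the non-zero eigenvalues of the companion matrix $\Gamma$ are the roots. This forecast has the correct mean for every $h$. If the model is stable, it converges to the true mean after every history. If the model is explosive, take a left eigenvector $q$ whose eigenvalue satisfies $|\mu|>1$. Then $q\Gamma^hs_t=\mu^hqs_t$. For a regular Gaussian process, $qs_t\ne0$ almost surely, so the forecasts diverge exponentially.

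The fitted coefficients depend only on the autocovariances at lags $0,\dots,K$. By Whittle (1963), if their block Toeplitz matrix is positive definite, they are also the autocovariances of a stable Gaussian VAR of order $K$ with non-singular innovations. To construct an economy, it therefore suffices to give linearly independent vectors $(x_u)$ whose inner products are invariant under time shifts.

## 3 The Single-Variable Example

The constructions in this paper start with a degenerate process, perturb it by an amount $\delta$, and add independent white noise with standard deviation

$$\sigma=\delta^{2/3}.$$

As $\delta\downarrow0$, we have $\sigma^2\ll\delta\ll\sigma$. The noise is large enough to control collinear regressors, but too small to mask the first-order effect of the perturbation. Adding it turns least squares into the following minimization problem.

**Lemma 1** *Let $A$ and $A_\delta=A+O(\delta)$ be linear maps from $\mathbb R^m$ to a Hilbert space, and let $z_\delta\to z$. Let $\Pi$ be the projection onto the range of $A$. Suppose that $\theta$ minimizes $\|z_\delta-A_\delta\theta\|^2+\sigma^2|\theta|^2$.*

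*(a) We have $\theta=O(1/\sigma)$ and $A\theta\to\Pi z$.*

*(b) If $z_\delta=A_\delta\theta^0+\delta d+O(\delta^2)$ with $\theta^0\perp\ker A$, then $\theta\to\theta^0$ and $A(\theta-\theta^0)=\delta\,\Pi d+o(\delta)$.*

**Proof.** Let $r=z_\delta-A_\delta\theta$. The normal equation is $A_\delta^*r=\sigma^2\theta$.

(a) Comparison with $\theta=0$ shows that $r$ and $\sigma\theta$ are bounded. Hence $(A_\delta-A)\theta\to0$, and the normal equation gives $A^*(z-A\theta)\to0$.

(b) Put $\zeta=\theta-\theta^0$, $p=\|A_\delta\zeta\|$ and $q=\sigma|\zeta|$. Taking the inner product of the normal equation with $\zeta$ gives

$$p^2+q^2=\langle A_\delta\zeta,\ \delta d+O(\delta^2)\rangle-\sigma^2\langle\theta^0,\zeta\rangle .$$

Since $\theta^0$ is in the range of $A^*$, we have $\langle\theta^0,\zeta\rangle=O(p+\delta|\zeta|)$. Therefore $p^2+q^2=O(\delta)(p+q)$, so $p$ and $q$ are $O(\delta)$. It follows that $\zeta\to0$, $r=O(\delta)$ and $A\zeta=\delta d-r+o(\delta)$. The normal equation now gives $A^*r=o(\delta)$, and thus $\Pi r=o(\delta)$. Apply $\Pi$ to the expression for $A\zeta$. ■

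**Proposition 1** *Let $n=1$, and let $L\neq\varnothing$ be the set of lags in the agent's equation. If the fitted model is not explosive for any regular process, then $L=\{m,2m,\dots,km\}$ for some positive integers $m,k$.*

**Proof.** Suppose that $\ell\in L$ is the only multiple of $\ell$ in $L$. I claim that the residues of $L$ modulo $\ell$ are closed under negation.

Otherwise, take $a\in L$ such that no element of $L$ is congruent to $-a$. Let $(e_t)_{t\in\mathbb Z/\ell}$ be orthonormal, and define $Ue_t=e_{t+1}$. The operator $\Omega=U^{-a}-U^a$ is skew-symmetric and commutes with $U$. Hence

$$x_t=\exp(\delta t\Omega)e_t+\sigma\nu_t$$

is a regular process, where $\nu$ is independent white noise with unit variance.

Apply Lemma 1(b) to the regression for $x_0$. Here $\theta^0$ puts weight one on lag $\ell$, and $d=\ell(e_{-a}-e_a)$. By the choice of $a$, we have $\Pi d=\ell e_{-a}$. The fitted coefficients therefore sum to $1+\delta\ell+o(\delta)$. For small $\delta>0$, the equation $1=\sum_{b\in L}\theta_b\mu^{-b}$ has a solution $\mu>1$. This contradiction proves the claim.

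Now let $\ell=\max L$ and $m=\min L$. We may assume $m<\ell$. By the claim, $L\cup\{0\}$ is invariant under $a\mapsto\ell-a$. The second largest element of $L$ is thus $\ell'=\ell-m$. If $\ell'=m$, then $L=\{m,2m\}$.

Otherwise $2\ell'>\ell$, and the claim applies to $\ell'$. Since $\ell\equiv m\pmod{\ell'}$, it implies that $\ell'-a\in L$ whenever $a\in L$ and $a<\ell'$. Reflecting again gives $a+m\in L$. Also $\ell'+m\in L$. Thus adding $m$ to any element other than $\ell$ gives another element of $L$, and so $L=\{m,2m,\dots,\ell\}$. ■

## 4 General Analysis

*Bypasses*

A *chain* is a doubly infinite path in $R$. Its dates tend to $-\infty$ in one direction and to $+\infty$ in the other.

**Definition 2** *A **bypass** consists of a node $w$ and a chain, such that $w$ has a path into the chain but no parent on it.*

*Memory schedules*

A node is *persistent* if an infinite path starts at it. Parents of persistent nodes are persistent. By a *component* I mean a connected component of the subgraph of persistent nodes, ignoring the direction of links. A set of nodes is *closed* if it contains the parents of all its members.

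**Definition 3** *A **memory schedule** for a component $\mathcal C$ is a strictly increasing sequence of closed sets $D_0\subset D_1\subset\cdots$ with union $\mathcal C$, which satisfies two conditions.*

*(a) Each $D_k$ contains all sufficiently early nodes of $\mathcal C$ and no sufficiently late ones.*

*(b) Let $M_k$ be the set of nodes in $D_k$ that have a child in $\mathcal C\setminus D_k$. Then $M_k\subseteq R(w)$ for every $w\in D_{k+1}\setminus D_k$.*

Think of $M_k$ as the agent's memory after stage $k$. It holds the observations that he still needs for later persistent variables. A schedule requires every equation in the next stage to use the whole of this memory.

**Proposition 2 (Main result)** *The following statements are equivalent.*

*(i) The fitted model is stable for every regular process.*

*(ii) The fitted model is not explosive for any regular process.*

*(iii) $R$ has no bypass.*

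*(iv) Every component has a memory schedule.*

*If they fail, the fitted model is explosive for a non-empty open set of stable Gaussian VARs of order $K$.*

The proof passes through a special case of (iii), in which the chains are periodic.

*Covers*

Collapse all nodes of each variable to one vertex, and label each link by its lag. Every cycle in the resulting multigraph has positive total lag. A *cover* is a collection of vertex-disjoint simple cycles, which need not use all the variables.

A cycle with total lag $\lambda$ lifts to $\lambda$ disjoint chains, called *strands*, which the time shift permutes cyclically. Conversely, every finite shift-invariant family of disjoint chains comes from a cover. A *maximum cover* has the largest possible number of strands. Denote this number by $\kappa$.

Given a maximum cover, call its nodes and variables *covered*, and the others *free*. There is no cycle among the free variables. Hence every persistent node has a path into a strand, and there are finitely many components. If $\kappa=0$, there are no chains and no roots, and Proposition 2 is trivial. Assume from now on that $\kappa>0$.

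**Condition 1** *For every maximum cover, a node that has a path into a strand has a parent on that strand.*

The next lemma provides a state vector of dimension $\kappa$.

**Lemma 2** *There are integers $a_i,b_i$ with $a_i+b_i\ge0$ such that the sets*

$$B=\{(i,t):-b_i\le t<a_i\},\qquad F=\{(i,t):t\ge a_i\}$$

*have the following properties.*

*(a) $|B|=\kappa$, and all parents of nodes in $F$ lie in $B\cup F$.*

*(b) Each strand of a maximum cover contains exactly one node of $B$. Its nodes in $F$ are precisely those that follow this node.*

*(c) Extend a function $f$ on $B$ to $B\cup F$ by imposing (1) on $F$, and define $(Tf)(u)=f(u+1)$ for $u\in B$. If the fitted model is not explosive, then $|\det T|\le1$.*

**Proof.** Let $c_{ij}$ be the largest lag of a link from variable $j$ to variable $i$. If there is no such link, set $c_{ij}=0$ when $i=j$, and $c_{ij}=-\infty$ otherwise. Then $\kappa$ is the maximum of $\sum_ic_{i,\rho(i)}$ over permutations $\rho$. By duality for the assignment problem (Kuhn (1955)), there are integers with $a_i+b_j\ge c_{ij}$ and $\sum_i(a_i+b_i)=\kappa$. This gives (a).

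A path can enter $F$ only from $B$. Each of the $\kappa$ disjoint strands enters $F$ and eventually stays there. Since $|B|=\kappa$, this gives (b).

For (c), suppose that $Tf=\mu f$ with $f\ne0$ and $\mu\ne0$. Both $f(u+1)$ and $\mu f(u)$ satisfy (1) on $F$, and they agree on $B$. They therefore agree on $B\cup F$, where $f$ takes the form $v_i\mu^t$. By time invariance, this expression satisfies (1) everywhere. Thus every non-zero eigenvalue of $T$ is a root. ■

*Constructing an explosion*

Consider an economy in which each covered node copies its predecessor on its strand. The agent's state then neither grows nor shrinks, and $|\det T|=1$. If explosions are impossible, no perturbation of this economy can have a first-order effect on $|\det T|$. This requirement has strong graphical implications.

**Lemma 3** *If the fitted model is not explosive for any regular process, then Condition 1 holds.*

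**Proof.** Fix a maximum cover.

**Step 1: Removing shortcuts.** Suppose that a link $p\to w$ joins non-consecutive nodes of a strand whose cycle has total lag $\lambda$. Follow the strand from $w$ to the first translate of $p$, which may be $w$ itself. It has the form $p+k\lambda$ with $k\geq1$. Together with the link, this path defines a simple cycle of total lag $k\lambda$ on variables of the old cycle. Maximality gives $k=1$, so the new strands are proper subsets of the old ones.

Condition 1 for the new cover implies it for the old cover. After finitely many replacements, we may thus assume that a covered node $w$ has exactly one parent on its own strand. Denote this parent by $w^-$, and let $\ell(w)=t(w)-t(w^-)$. For any node $w$, let $N(w)$ be the set of strands that contain a parent of $w$.

**Step 2: Degenerate economies.** Let $H$ be a Euclidean space with a basis $(e_\alpha)$ indexed by the strands. Its Gram matrix $G$ may be any positive definite matrix that is invariant under the time shift. Enlarge $H$ to a Hilbert space $\mathcal H$ by adding orthonormal vectors $\eta_b\perp H$, one for each free node $b$. The shift acts on $\mathcal H$ as an isometry. All families of vectors indexed by nodes will be chosen to commute with the shift.

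Order the free variables so that links among them point forward. A *configuration* sets $x_u=e_\alpha$ for every node $u$ on strand $\alpha$. For each free node $b$, it sets $x_b$ equal to $\eta_b$ plus a finite linear combination of the $e_\alpha$ and of $\eta$-vectors of variables earlier in the order. The $e_\alpha$ and the free $x_b$ are then linearly independent.

Define a linear map $\Phi$ from their span to $H$, recursively in the order of the free variables, by

$$\Phi(e_\alpha)=e_\alpha,\qquad \Phi(x_b)=\Phi(\Pi_bx_b).$$

Let $\varphi_\alpha(v)$ be the coefficient of $e_\alpha$ in $\Phi(v)$. For any node $w$, define $y(w,\alpha)\in V_w$ by

$$\langle v,y(w,\alpha)\rangle=\varphi_\alpha(v)\quad\text{for all }v\in V_w.\tag{2}$$

**Step 3: The first-order condition.** Take vectors $\xi_u\in\mathcal H$, and a skew-symmetric operator $\Omega$ on $H$ that commutes with the shift. Extend $\Omega$ by zero on $H^\perp$. With independent unit white noise $\nu$, the process

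$$x_u^\delta=\exp(\delta\,t(u)\Omega)(x_u+\delta\xi_u)+\sigma\nu_u$$

is regular. For $w$ on strand $\alpha$, put

$$d_w=\xi_w-\xi_{w^-}+\ell(w)\Omega e_\alpha .$$

I claim that

$$\sum_w\langle d_w,\ y(w,\alpha(w))\rangle=0,\tag{3}$$

where $\alpha(w)$ is the strand of $w$, and the sum includes one node of each covered variable. The summands are shift-invariant, so the choice of these nodes is immaterial.

Fit the model to $x^\delta$. Let $\Psi$ be the $H$-valued solution of (1) on $F$ that assigns $e_\alpha$ to the node of $B$ on strand $\alpha$. I show by induction along links that

$$\Psi(u)-\Phi(x_u)=\begin{cases}O(\delta)&u\text{ covered},\\ o(1)&u\text{ free}.\end{cases}\tag{4}$$

The induction is valid because each node has finitely many ancestors in $F$. In applying Lemma 1 at a node, take $A\theta=\sum_a\theta_ax_a$, summing over its parents. By linear independence, the coefficient of a free parent is a fixed linear function of $A\theta$.

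For a free node $b$,

$$\Psi(b)=\Phi(A\theta)+\sum_a\theta_a\big(\Psi(a)-\Phi(x_a)\big).$$

By Lemma 1(a), the first term tends to $\Phi(x_b)$. Covered parents contribute $O(\delta/\sigma)$ to the sum. Free parents have bounded coefficients, so they contribute $o(1)$.

For a covered node $w$, let $\theta^0$ put weight one on $w^-$, and write $\zeta=\theta-\theta^0$. Step 1 ensures that $\theta^0\perp\ker A$, so Lemma 1(b) applies with $d=d_w$. We have

$$\Psi(w)-\Psi(w^-)=\Phi(A\zeta)+\sum_a\zeta_a\big(\Psi(a)-\Phi(x_a)\big).$$

Here $\zeta_a=o(1)$ for covered parents, and $\zeta_a=O(\delta)$ for free parents. Therefore

$$\Psi(w)-\Psi(w^-)=\delta\,\Phi(\Pi_wd_w)+o(\delta).\tag{5}$$

This proves (4).

Up to a permutation, the rows of $T$ are the coordinates of $\Psi$ at the nodes of $B+1$. Sum (5) along each strand, from its node in $B$ to its node in $B+1$. By Lemma 2(b), the nodes that contribute are the covered nodes of $F\setminus(F+1)$, one for each covered variable. Expanding the determinant around the identity and using (2), we obtain

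$$|\det T|=1+\delta\sum_w\langle d_w,y(w,\alpha(w))\rangle+o(\delta).$$

Lemma 2(c), applied to both $(\xi,\Omega)$ and $(-\xi,-\Omega)$, gives (3).

**Step 4: Nodes leading into a strand have parents on the same strands.** Set $\Omega=0$, and let $\xi$ be supported on one covered variable. If $u$ is a node of this variable on strand $\alpha$, and $u^+$ is its successor, then (3) becomes

$$\langle\xi_u,\ y(u,\alpha)-y(u^+,\alpha)\rangle=0 .$$

Since $\xi_u$ is arbitrary, $y(w,\alpha)$ takes a single value $y_\alpha$ along $\alpha$. Distant nodes of $\alpha$ have no common free parent, so linear independence gives $y_\alpha\in H$. By (2), for every $w$ on $\alpha$,

$$y_\alpha\in\operatorname{span}\{e_\beta:\beta\in N(w)\},\qquad \langle y_\alpha,e_\beta\rangle=\mathbf 1[\beta=\alpha]\ \text{ for }\beta\in N(w).\tag{6}$$

Thus $y_\alpha$ is non-zero, and for given $G$ it is the same in every configuration.

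Next, suppose that $y(w,\alpha)=y_\alpha$ in every configuration, and let $b$ be a free parent of $w$. Then

$$\langle x_b,y_\alpha\rangle=\varphi_\alpha(x_b)=\varphi_\alpha(\Pi_bx_b)=\langle x_b,y(b,\alpha)\rangle .$$

Hence $x_b$ is orthogonal to $v=y(b,\alpha)-y_\alpha$ in every configuration. The vector $v$ involves only $H$ and free variables that precede the variable of $b$. Replacing $x_b$ by $x_b+v$, and its translates accordingly, gives another configuration with the same $v$. Therefore $v=0$.

By induction, $y(w,\alpha)=y_\alpha$ for every free node $w$ that has a path into $\alpha$ through free nodes. Consequently, (6) holds for these nodes too.

Now take $G=I+\mathbf 1\mathbf 1^\top$. Since $y_\alpha\ne0$, (6) forces $\alpha\in N(w)$, and its solution is

$$y_\alpha=e_\alpha-\frac1{1+|N(w)|}\sum_{\beta\in N(w)}e_\beta.\tag{7}$$

The support of this vector is $N(w)$. It follows that all nodes on $\alpha$, and all free nodes that reach $\alpha$ through free nodes, have the same set $N(w)$. Denote it by $N(\alpha)$, and write $\alpha\sim\beta$ when $\beta\in N(\alpha)$. This relation is reflexive and shift-invariant.

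**Step 5: The relation is symmetric.** Return to a general $G$, and set $\xi=0$. The lags along a cycle sum to its number of strands, so (3) reads

$$\sum_\alpha\langle\Omega e_\alpha,y_\alpha\rangle=0.$$

Define $Zv=\sum_\alpha\langle v,e_\alpha\rangle y_\alpha$, and choose $\Omega=Z-Z^*$. This operator is skew-symmetric and commutes with the shift. The sum equals $\operatorname{tr}(Z^*\Omega)=\frac12\operatorname{tr}(\Omega^*\Omega)$, so $Z=Z^*$.

Writing $y_\alpha=\sum_\beta Q_{\alpha\beta}e_\beta$, we conclude that $Q$ is symmetric for every admissible $G$. By (7), the relation $\sim$ is symmetric.

**Step 6: The relation is transitive.** First suppose that $\alpha\sim\beta$ and that these strands belong to different cycles. I show that $N(\alpha)=N(\beta)$.

Take $G=I+\epsilon S$ for small $\epsilon$, where $S$ is symmetric and shift-invariant. By (6), $Q_{\alpha\beta}$ is an entry of the inverse of the principal submatrix of $G$ indexed by $N(\alpha)$. Hence

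$$Q_{\alpha\beta}=-\epsilon S_{\alpha\beta}+\epsilon^2\sum_{\gamma\in N(\alpha)}S_{\alpha\gamma}S_{\gamma\beta}+O(\epsilon^3).$$

Symmetry of $Q$ gives

$$\sum_{\gamma\in N(\alpha)\setminus N(\beta)}S_{\alpha\gamma}S_{\gamma\beta}=\sum_{\gamma'\in N(\beta)\setminus N(\alpha)}S_{\alpha\gamma'}S_{\gamma'\beta}.\tag{8}$$

Suppose that $\gamma\in N(\alpha)\setminus N(\beta)$. Let $S$ equal one on all translates of the pairs $\{\alpha,\gamma\}$ and $\{\gamma,\beta\}$, and zero elsewhere. The left side of (8) is positive, so some $\gamma'$ contributes to the right side.

Because translation preserves $\sim$, the pair $\{\alpha,\gamma'\}$ must be a translate of $\{\gamma,\beta\}$, and $\{\gamma',\beta\}$ must be a translate of $\{\alpha,\gamma\}$. Let $\chi$ be the indicator of the strands in the cycle of $\alpha$. The two translations give $1+\chi(\gamma')=\chi(\gamma)$ and $\chi(\gamma')=1+\chi(\gamma)$, a contradiction. Exchanging $\alpha$ and $\beta$ completes the proof that $N(\alpha)=N(\beta)$.

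This establishes transitivity unless all three strands belong to one cycle. Consider such a cycle, with total lag $\lambda$, and choose a variable $i$ on it. For a node $u$ of this cycle, let $\tau(u)$ be the date of the last $i$-node at or before $u$ on its strand. Put

$$L=\{-\tau(a):a\in R(i,0)\text{ and }a\text{ belongs to the cycle}\}.$$

This is a set of positive integers that contains $\lambda$.

Let $X$ be any regular scalar process. Set $x_{(i,t)}=X_t$. For the other nodes of the cycle, set $x_u=x_{u^-}+\epsilon\nu_u$. Let all remaining variables be independent white noise. The resulting process is regular. Apart from the equation for $i$, the fitted equations are $f(u)=f(u^-)$ on the cycle and $f(u)=0$ off it.

In the equation for $(i,0)$, let $s_\ell$ be the total coefficient of parents with $\tau(a)=-\ell$. Parents off the cycle receive zero weight. The squared error is $\|X_0-\sum_\ell s_\ell X_{-\ell}\|^2$ plus $\epsilon^2$ times a non-negative quadratic form in the coefficients. As $\epsilon\to0$, the vector $s$ therefore converges to the coefficients of the regression of $X_0$ on the lags $L$.

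Any solution $\mu$ of $1=\sum_\ell s_\ell\mu^{-\ell}$ is a root of the full model: take $f(u)=\mu^{\tau(u)}$ on the cycle and zero elsewhere. By continuity of roots, the scalar model with lags $L$ is never explosive. Proposition 1 gives $L=\{m,2m,\dots,km\}$. Since $\lambda\in L$, two strands of this cycle are related exactly when they differ by a shift divisible by $m$. This proves transitivity.

**Step 7: Conclusion.** Consider a path from a node $w$ into a strand $\alpha$. Let $\beta_1,\dots,\beta_r=\alpha$ be the strands of its successive covered nodes. Step 4 gives $N(w)=N(\beta_1)$ and $\beta_j\in N(\beta_{j+1})$ for each $j<r$. Since $\sim$ is an equivalence relation, $\alpha\in N(w)$. ■

*From covers to memory schedules*

A bypass need not be periodic. The next lemma shows that Condition 1 nevertheless controls the whole graph.

**Lemma 4** *If Condition 1 holds, every component has a memory schedule.*

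**Proof.** Discard the non-persistent nodes throughout.

**Step 1.** *For any maximum cover, every node has a parent on every strand in its component.*

Let $E(w)$ be the non-empty set of strands into which $w$ has a path. If $w\to w'$, then $E(w')\subseteq E(w)$. For the reverse inclusion, take $\alpha\in E(w)$ and $\beta\in E(w')$. By Condition 1, $w$ has a parent $p$ on $\alpha$. Since $p$ has a path into $\beta$, it has a parent on $\beta$. Shifting by common periods of the two strands shows that arbitrarily late nodes of $\beta$ have children on $\alpha$. Thus $\alpha\in E(w')$.

It follows that $E$ is constant on a component, and so it contains all of that component's strands. Apply Condition 1.

**Step 2.** *The complement of $F$ is closed, and $B$ is the set of its nodes that have a child in $F$.*

Fix a component $\mathcal C$. A node in $F\cap\mathcal C$ with no parent in $F$ has all its parents in $B\cap\mathcal C$. By Step 1 and Lemma 2(b), its parent set is exactly $B\cap\mathcal C$. Every node of $F\cap\mathcal C$ is therefore a descendant of every node of $B\cap\mathcal C$.

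On the other hand, each node of $\mathcal C\setminus F$ has a path into $F$, and hence a path to $B\cap\mathcal C$. Acyclicity prevents it from having a parent in $F$.

**Step 3.** *Suppose that $\kappa$ disjoint infinite paths start in $B$ and otherwise lie in $F$. Then every $w\in F$ has a parent on each of these paths that lies in its component.*

Choose $s\geq0$ such that $w$ belongs to $W=(F+s)\setminus(F+s+1)$. By Step 2, each path enters $F+s$ from $B+s$. Since $|B+s|=\kappa$, each path contains exactly one node of $B+s$. The same holds for $B+s+1$.

Take the segments between these two sets, allowing segments of length zero. Their translates join into a shift-invariant family of $\kappa$ disjoint chains, which is a maximum cover. Its strands meet $(B+s)\cup W$ exactly in the original segments. By Step 2, $R(w)\subseteq(B+s)\cup W$. Step 1 now proves the assertion.

**Step 4: Building the schedule.** Fix a component $\mathcal C$, let $c$ be its number of strands, and set $D_0=\mathcal C\setminus F$. Call a node of $\mathcal C\setminus D_j$ *ready at stage $j$* if all its parents lie in $D_j$. I construct the sets so that

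$$R(w)=M_j\quad\text{whenever }w\text{ is ready at stage }j.\tag{9}$$

The proof of Step 2 gives (9) for $j=0$.

Suppose that (9) holds for $j\le k$. Let $D_{k+1}$ be the largest closed subset of $\mathcal C$ that contains $D_k$ and whose additional nodes all have $M_k$ among their parents. This adds finitely many nodes, including all that are ready at stage $k$.

Let $w$ be ready at stage $k+1$, and put $Y=R(w)\subseteq M_{k+1}$. Then

$$M_j\not\subseteq Y\quad\text{for every }j\le k.\tag{10}$$

For $j=k$, this follows from the maximality of $D_{k+1}$. For $j<k$, the inclusion $M_j\subseteq Y$ would imply $M_j\subseteq M_{j+1}$. By (9), a node ready at stage $j+1$ could then have been added to $D_{j+1}$, contradicting its maximality.

Suppose now that there is a node $g\in M_{k+1}\setminus Y$. Define a *$j$-system* to be a family of $c$ disjoint infinite paths in $\mathcal C$ that start in $M_j$ and otherwise avoid $D_j$. Call it *good* if some path avoids $Y$ and at least one of the following holds:

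(a) Every path that meets $Y$ starts in $Y$.

(b) Every node of $Y\cap M_j$ is the start of a path.

There is a good $(k+1)$-system. Begin with the tails of the strands, starting at their last nodes in $D_{k+1}$. If none starts at $g$, take a child of $g$ outside $D_{k+1}$ and follow a path from it until it first meets a strand. Use this route from $g$ to replace the beginning of that tail. The path from $g$ avoids $Y$, and (a) holds.

Next, a good $(j+1)$-system can be extended backward to a good $j$-system. Call its starting nodes *old* if they lie in $D_j$, and *new* otherwise. Old starts lie in $M_j$. Each new start can be preceded by any unused node of $M_j$. There are enough unused nodes, because every strand in $\mathcal C$ meets $M_j$ and so $|M_j|\ge c$.

If (b) holds, all unused nodes of $M_j$ lie outside $Y$, since $Y\cap M_j\subseteq Y\cap M_{j+1}$. Any extension is then good.

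Suppose instead that (a) holds. If some path that avoids $Y$ has an old start, leave it unchanged. Otherwise all old starts lie in $Y$. By (10), there is then an unused node in $M_j\setminus Y$, and we place it in front of a path that avoids $Y$. In either case, extend the remaining paths with new starts, using nodes of $Y\cap M_j$ for as long as any are available. If these suffice, (a) holds for the new system. If they run out, (b) holds.

We thus obtain a good $0$-system. Together with the tails of the strands in other components, it contradicts Step 3, because one of its paths avoids $R(w)$. Hence $Y=M_{k+1}$, which proves (9) at stage $k+1$.

Every stage adds all ready nodes, and each node has finitely many ancestors outside $D_0$. The sets $D_k$ therefore exhaust $\mathcal C$ and form a memory schedule. ■

**Proof of Proposition 2.** Clearly (i) implies (ii), and (iii) implies Condition 1. By Lemma 3, (ii) also implies Condition 1. By Lemma 4, Condition 1 implies (iv). It remains to derive (iii) and (i) from (iv).

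**(iv) implies (iii).** Suppose that $w$ has a path into a chain. Both lie in one component. Shift them forward by a multiple of that component's period, so that $w\in D_{k+1}\setminus D_k$ for some $k$. The last node of the chain in $D_k$ belongs to $M_k$, and is therefore a parent of $w$.

**(iv) implies (i).** Fix a regular process, and let $f(i,t)=v_i\mu^t$ solve (1) with $|\mu|\ge1$. Fix a component $\mathcal C$ and its schedule. Let $r_k$ be the unique complex linear combination of $\{x_u:u\in M_k\}$ such that

$$f(u)=\mathbb E[x_ur_k]\quad\text{for }u\in M_k .$$

This identity extends to every $w\in D_{k+1}\setminus D_k$. Indeed, the parents of $w$ lie in $M_k\cup(D_{k+1}\setminus D_k)$, so induction along links gives

$$f(w)=\mathbb E[(\Pi_wx_w)r_k]=\mathbb E[x_wr_k].$$

The last equality uses $M_k\subseteq R(w)$. Thus $r_{k+1}$ is the orthogonal projection of $r_k$ onto the span of $\{x_u:u\in M_{k+1}\}$. In particular, $\|r_{k+1}\|\le\|r_k\|$, with equality only if $r_{k+1}=r_k$.

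Each $M_k$ is contained in a parent set, so these sets have finitely many shapes up to translation. Their dates tend to infinity. We can therefore choose $k<k'$ such that $M_{k'}=M_k+s$ for some $s>0$, and the two sets are disjoint. Stationarity gives

$$\|r_{k'}\|=|\mu|^s\|r_k\|\ge\|r_k\|.$$

Hence $r_k=r_{k'}$. These vectors are combinations of disjoint sets of nodes, so regularity implies that both are zero. Then $f$ vanishes on all sufficiently late nodes of $\mathcal C$, and by its exponential form it vanishes on all of $\mathcal C$.

Thus $f$ vanishes on every persistent node. The remaining variables lie on no cycle, so (1) makes it vanish on them too. There is therefore no root with $|\mu|\ge1$.

Finally, if (ii) fails, Whittle's result in Section 2 lets us replace the offending process by a stable Gaussian VAR of order $K$. The fitted roots depend continuously on its parameters, so the explosion persists on a neighborhood. ■

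## 5 Implications for Vector Autoregressions

The first implication connects the main result to the static theory.

**Corollary 1** *If $R$ is perfect, the fitted model is stable for every regular process.*

**Proof.** Fix a chain. Every node on it has a parent on it. It suffices to show that this property passes from a node to each of its parents $w$ outside the chain.

Such a $w$ shares a child with some node $p$ of the chain. By perfection, either $p\to w$ or $w\to p$. In the second case, $w$ shares a child with the predecessor of $p$, and we repeat the argument. Since $w$ has finitely many children, the first case must eventually occur. ■

Perfection is not necessary. An unrestricted VAR in two or more variables, without contemporaneous links, is imperfect but has no bypass.

The next result shows that Example 1.1 is typical of exogeneity assumptions.

**Corollary 2** *Suppose that variable $i$ lies on a feedback loop in the agent's model. Suppose also that its equation includes a variable $j$ that $i$ does not affect, directly or indirectly, at any lag. Then the fitted model is explosive for some stable Gaussian VAR.*

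**Proof.** A node of $j$ has a child on a strand of the loop. It has no parent on that strand, for otherwise $i$ would affect $j$. This is a bypass. ■

For the usual reduced-form specifications, the characterization is fully explicit.

**Corollary 3** *Suppose that there are no contemporaneous links and that every equation includes its own variable's first lag. The fitted model is stable for every regular process if and only if there are a partition of the variables into blocks and integers $k_j\ge1$ with the following property: the regressors in each equation are exactly lags $1,\dots,k_j$ of every variable $j$ in its block.*

**Proof.** (**If**). Consider a node at date $0$ and a chain into which it has a path. The chain lies in the node's block. Its last node before date $0$ is some $(j,-\ell)$ with $1\le\ell\le k_j$, which is one of the regressors.

(**Only if**). Each variable's first lags form a chain. If $j$ affects $i$, the absence of a bypass forces a lag of $i$ into the equation for $j$. Thus "affects" is an equivalence relation, and its classes define the blocks. Because of the first lags, every node has a path into every chain in its block.

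Let $k_j$ be the largest lag at which $j$ enters any equation, say the equation for $i$. Let $w$ be any node of that block at date $0$. Consider the chain that follows $j$ until date $-k_j$, jumps to $(i,0)$, and then follows $i$. Its only possible parent of $w$ is $(j,-k_j)$. Every equation in the block therefore includes this lag, and in particular so does the equation for $j$.

For $1\le\ell\le k_j$, the nodes $(j,-\ell+sk_j)$ with $s\in\mathbb Z$ now form a chain. Its only possible parent of $w$ is $(j,-\ell)$. ■

Within this class, the agent can safely separate the economy into unrelated blocks, and he can choose a different lag length for each explanatory variable. Any other pattern of exclusions makes some stable economy look explosive.

## 6 Discussion

### 6.1 Non-Parametric Models

Suppose instead that the variables take finitely many values and the agent fits unrestricted conditional distributions. He forecasts by drawing future nodes successively from these distributions. In this case, the static argument of Spiegler (2016b) needs little modification.

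**Proposition 3** *The agent's non-parametric forecasts are unbiased on average at every horizon, for all finite ranges and all stationary processes with full support on finite sets of nodes, if and only if $R$ is perfect.*

**Proof.** (**If**). Draw the history from the true process and the future from the fitted model. I claim that every clique has its true distribution. This holds for cliques contained in the history. Any other clique has a last node $w$ in the future and is contained in $\{w\}\cup R(w)$. Since $R(w)$ is itself a clique, the claim follows by induction.

(**Only if**). Take $a\to c\leftarrow b$ with $a$ and $b$ unlinked. Let $(A_s,B_s,C_s)$ be i.i.d. triples of bits with full support. Choose $A_s$ and $B_s$ fair and equal with probability close to one. Conditional on them, let $C_s=\mathbf 1[A_s=B_s]$ with probability close to one.

Attach these bits to the nodes $a+s$, $b+s$ and $c+s$, with weights $1$, $2$ and $4$. Let each $x_u$ be the weighted sum of its bits, or an independent fair bit if it has none. The fitted model draws $A_s$ and $B_s$ independently. At all sufficiently long horizons, it forecasts $C_s$ at about $1/2$, although the true mean is close to one. The other bits are forecast correctly, so the forecast of $x_{c+s}$ is biased. ■

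### 6.2 Scope of the Result

The positive part of Proposition 2 does not depend on how the data arise. It applies to any regular equilibrium process, including one in which the agent's forecasts affect the economy. No stationary policy that produces regular data can make a model without a bypass explosive.

The negative part is a worst-case statement. It does not say that a particular structural economy can generate the offending process. The general construction uses nearly deterministic processes, and it gives no uniform lower bound on the rate of explosion. All results concern population regressions, and the agent does not revise his DAG after seeing its implications.

### 6.3 Related Literature

The representation of subjective causal models by DAGs comes from Spiegler (2016a). The question studied here grows out of Sections 5 and 7.3 of Spiegler (2016b). Eliaz, Spiegler and Weiss (2021) bound the false correlations produced by static recursive regressions, and use nearly collinear regressors to generate large distortions. Ambuehl, Bhui and Thysen (2026) survey this literature.

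The closest statistical result is Whittle's (1963) stability theorem for unrestricted autoregressions. My proof that memory schedules imply stability extends the classical projection argument for that result. It is known that subset autoregressions can lose stability (see Brockwell, Dahlhaus and Trindade (2005)), and the examples in the Introduction merely illustrate such failures. The contribution here is a necessary and sufficient condition for arbitrary recursive patterns of exclusions. I know of no earlier such characterization. The use of assignment duality in Lemma 2 is borrowed from the structural analysis of differential equations, where it goes back to Jacobi (see Pryce (2001)).

Agents who forecast with misspecified autoregressions appear in Fuster, Laibson and Mendel (2010) and Hommes and Zhu (2014). Models of least-squares learning often impose a "projection facility" that keeps estimates within a well-behaved region (Marcet and Sargent (1989), Evans and Honkapohja (2001)). Proposition 2 identifies the recursive linear specifications for which regular data alone guarantee a stable fitted model.
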